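\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Span}{Span}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\mathrm{T}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Gaussian noise: a short proof of the singular subspace bounds]{Matrices with Gaussian noise: a short proof of the singular subspace bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
O'Rourke, Vu, and Wang proved a stochastic Davis--Kahan--Wedin theorem for a matrix of rank $r$ perturbed by Gaussian noise. We give a short proof of their theorem that uses no resolvents, local laws, or complex analysis. After a change of basis that fixes the signal, the noise is close to a direct sum in which each signal direction meets its own copy of one deterministic matrix. By convexity, adding this direct sum preserves at least half of the spectral gap, and the classical $\sin\Theta$ argument finishes the proof. The argument needs no lower bounds on the singular values or their gaps, and it improves the dependence on the rank from $r$ to $\sqrt r$.
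\end{abstract}

\maketitle

\section{Introduction}

Let $A$ be a real $N\times n$ matrix of rank $r\ge1$, observed only through
\[ \widetilde A:=A+E, \]
where $E$ is noise. Write $A=\sum_{j=1}^r\sigma_ju_jv_j^\T$ for its singular value decomposition, with $\sigma_1\ge\dots\ge\sigma_r>0$. Set $\sigma_{r+1}:=0$ and $\delta_j:=\sigma_j-\sigma_{j+1}$. The singular values and vectors of $\widetilde A$ are $\widetilde\sigma_j,\widetilde u_j,\widetilde v_j$. We ask how far the noise moves the leading singular vectors. The classical answer \cite{DK,Wedin} compares the spectral norm $\|E\|$ with the gap.

\begin{theorem}[Davis--Kahan--Wedin]\label{thm:wedin}
If $\delta_1>0$, then $\sin\angle(u_1,\widetilde u_1)\le 2\|E\|/\delta_1$.
\end{theorem}

For random noise and small rank, much smaller gaps can be tolerated. Extending work of Vu \cite{Vu}, O'Rourke, Vu, and Wang \cite{OVW18} showed that, with high probability,
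\begin{equation}\label{eq:old}
\sin\angle(u_1,\widetilde u_1)\lesssim \frac{C(r)}{\delta_1}+\frac{\|E\|}{\sigma_1}+\frac{\|E\|^2}{\sigma_1\delta_1}.
\end{equation}
In \cite{OVW} they removed the last term, at the cost of a logarithm, when $E$ is a \emph{standard Gaussian matrix}, that is, one with independent $N(0,1)$ entries. Their proof goes through an isotropic local law for the resolvent of the noise and a precise location of the outlying singular values.

We show that their theorem follows from the classical $\sin\Theta$ argument once $\widetilde A$ is compared with a better chosen matrix than $A$. For the first singular vector, the result is as follows.

\begin{theorem}[Gaussian noise; simplified asymptotic version]\label{thm:friendly}
Let $A$ be deterministic with $\delta_1>0$, and let $E$ be standard Gaussian. With probability $1-o(1)$ as $N+n\to\infty$,
\[ \sin\angle(u_1,\widetilde u_1)\lesssim\frac{\sqrt{r+\log(N+n)}}{\delta_1}+\frac{\|E\|}{\sigma_1}. \]
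\end{theorem}

The only probabilistic inputs are rotational invariance and the textbook bound on the extreme singular values of a Gaussian matrix. Rotational invariance is essential here, and we make no claim about other distributions.

\section{Main results}\label{sec:main}

Throughout, $A$ is a deterministic $N\times n$ matrix of rank $r\ge1$, and $E$ is an $N\times n$ standard Gaussian matrix. Fix $K>0$ and put
\begin{equation}\label{eq:eps}
\eps:=6\sqrt r+3\sqrt{2(K+1)\log(N+n)}.
\end{equation}

\subsection{Individual singular vector bounds}
With explicit constants, Theorem \ref{thm:friendly} reads as follows.

\begin{theorem}[Gaussian noise]\label{thm:vector}
If $\delta_1>0$, then with probability at least $1-4(N+n)^{-K}$,
\[ \max\{\sin\angle(u_1,\widetilde u_1),\sin\angle(v_1,\widetilde v_1)\}\le\frac{4\eps}{\delta_1}+2\frac{\|E\|}{\sigma_1}. \]
\end{theorem}

\subsection{Singular subspace bounds}
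Let $U_{k,s}:=\Span\{u_k,\dots,u_s\}$ and $U_p:=U_{1,p}$, and use the same notation for the spans of the $v_j$, $\widetilde u_j$, and $\widetilde v_j$. If $P_U$ denotes the orthogonal projection onto $U$, then subspaces of equal dimension satisfy
\begin{equation}\label{eq:angle}
\sin\angle(U,U')=\|P_U-P_{U'}\|=\|P_{U^\perp}P_{U'}\|.
\end{equation}
Theorem \ref{thm:vector} is the case $p=1$ of our main result.

\begin{theorem}[Singular subspace bounds]\label{thm:subspace}
With probability at least $1-4(N+n)^{-K}$, all of the following bounds hold, as do the same bounds for the right singular subspaces. For $1\le p\le r$ with $\delta_p>0$,
\begin{equation}\label{eq:main}
\sin\angle(U_p,\widetilde U_p)\le\frac{4\eps}{\delta_p}+2\frac{\|E\|}{\sigma_p}.
\end{equation}
For $1<k\le s\le r$ with $\delta_{k-1},\delta_s>0$,
\begin{equation}\label{eq:main2}
\sin\angle(U_{k,s},\widetilde U_{k,s})\le4\eps\left(\frac1{\delta_{k-1}}+\frac1{\delta_s}\right)+2\left(\frac{\|E\|}{\sigma_{k-1}}+\frac{\|E\|}{\sigma_s}\right).
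\end{equation}
\end{theorem}

This contains the main theorem of \cite{OVW}, with its constants.

\begin{corollary}[{\cite[Theorem 7]{OVW}}]\label{cor:OVW}
Let $\eta:=54r\sqrt{(K+8)\log(N+n)}$ and $1\le r_0\le r$. Suppose that
\begin{gather*}
(\sqrt N+\sqrt n)^2>64(K+9)\log(N+n),\\
\sigma_{r_0}\ge4(\sqrt N+\sqrt n)+140\eta r,\qquad \delta_{r_0}\ge100\eta r,
\end{gather*}
and that distinct values among $\sigma_1,\dots,\sigma_{r_0}$ differ by at least $100\eta r$. Write
\[ S_{k,s}:=\Big(\sum_{j=k}^s(\sigma_j-\sigma_{s+1})^{-2}\Big)^{1/2}. \]
With probability at least $1-15(N+n)^{-K}$,
\[ \sin\angle(U_{r_0},\widetilde U_{r_0})\le21\sqrt2\,\eta\,S_{1,r_0}+2\frac{\|E\|}{\sigma_{r_0}}, \]
and, for $1<k\le s\le r_0$ with $\min\{\delta_{k-1},\delta_s\}\ge100\eta r$,
\[ \sin\angle(U_{k,s},\widetilde U_{k,s})\le21\sqrt2\,\eta\,(S_{1,k-1}+S_{k,s})+2\left(\frac{\|E\|}{\sigma_{k-1}}+\frac{\|E\|}{\sigma_s}\right). \]
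The right singular subspaces obey the same bounds.
\end{corollary}

\begin{proof}
Keeping only the term $j=s$ gives $S_{k,s}\ge1/\delta_s$. Since $(K+8)\log(N+n)>1$ and $24+12\sqrt2<54$, we have $4\eps\le\eta$. Now apply Theorem \ref{thm:subspace}.
\end{proof}

Of the hypotheses, only the positivity of the gaps was used. In the same way, Theorem \ref{thm:vector} contains \cite[Theorem 4]{OVW}, whose first term is $54\eta/\delta_1$.

A small addition to the argument removes the logarithm. Thus the last term of \eqref{eq:old} can be dropped with no dimension-dependent correction.

\begin{theorem}[No logarithm]\label{thm:nolog}
Let $t\ge0$. With probability at least $1-5e^{-t^2/2}$, the bound \eqref{eq:main} holds with $\eps':=6(2\sqrt r+t+2)$ in place of $\eps$, for every $p\le r$ such that $\delta_p>0$ and $\sigma_p\ge3\max\{\|E\|,\sqrt N+\sqrt n\}$.
\end{theorem}

\subsection{Comparison to other results in the literature}
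The proof in \cite{OVW} passes to a symmetric dilation and establishes an isotropic law uniformly on a complex domain. It then locates each outlier by Rouch\'e's theorem and treats singular values above $n^2$ separately. None of these steps occurs below. We do keep from \cite[Section 4]{OVW} the splitting of the error into a part inside the range of $A$ and a part orthogonal to it, the second of which gives the term $2\|E\|/\sigma_p$.

The closest later result is due to Wang \cite{Wang}, who builds on \cite{OVW} and treats many other norms. In the spectral norm, the first term there is of order $\sqrt p\sqrt{r+\log(N+n)}/\delta_p$, under the assumption $\delta_p\gtrsim r\sqrt{r+\log(N+n)}$. Theorem \ref{thm:subspace} removes both the factor $\sqrt p$ and this assumption. Liu, Wang, and Wang \cite{LWW} handle noise with a variance profile, again through isotropic laws and outlier locations. Tran and Vu \cite{TV} give a short contour argument for arbitrary noise. It requires $\delta_p\ge4\|E\|$, and so does not reach the small gaps allowed in Corollary \ref{cor:OVW}.

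The change of basis we use is of a well-known kind. Tridiagonal and bidiagonal models of Gaussian matrices go back to Trotter \cite{Trotter}, Silverstein \cite{Silverstein}, and Dumitriu and Edelman \cite{DE}. Bloemendal and Vir\'ag \cite{BV} introduced block versions whose change of basis leaves a rank $r$ perturbation untouched, and used them to find limit laws at the spectral edge. Theirs is the closest precursor of our method. Our reduction prescribes both a left and a right starting block, as Saunders, Simon, and Yip \cite{SSY} do for single vectors. Dette and Imhof \cite{DI} and Dette and Reuther \cite{DR} compare random (block) tridiagonal models with deterministic ones in order to approximate eigenvalues.

What we add is the observation that such a comparison splits the problem into $r$ problems of rank one with \emph{identical} deterministic noise, so that convexity controls the gap. We have not found this argument in the literature.

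\subsection{Outline and notation}
Section \ref{sec:tools} collects the tools, Section \ref{sec:proof} proves Theorem \ref{thm:subspace}, and Section \ref{sec:decouple} carries out the change of basis. Appendix \ref{app} proves Theorem \ref{thm:nolog} and is not needed for the other results.

We write $s_j(B)$ for the $j$th largest singular value of $B$, and $e_j$ for coordinate vectors. The matrix $T\otimes I_r$ has blocks $T_{ij}I_r$. The direct sum $B\oplus C$ is block diagonal with possibly rectangular blocks. A block may have no rows or no columns.

\section{Basic tools and an overview of the proof}\label{sec:tools}

\subsection{Linear algebra}
We use Weyl's inequality $|s_j(B)-s_j(C)|\le\|B-C\|$ and the following form of Wedin's theorem \cite{Wedin}, whose proof we include. Given $p$, let $\widetilde{\mathbf U}:=(\widetilde u_1,\dots,\widetilde u_p)$ and $\widetilde{\mathbf V}:=(\widetilde v_1,\dots,\widetilde v_p)$.

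\begin{lemma}\label{lem:wedin}
Let $\widetilde A=B+\Delta$, and let $P,Q$ be orthogonal projections with $PB=BQ$. Then
\[ \big(s_p(B)-\|PB\|\big)\max\{\|P\widetilde{\mathbf U}\|,\|Q\widetilde{\mathbf V}\|\}\le2\|\Delta\|. \]
\end{lemma}

\begin{proof}
Let $x\le1$ denote the maximum, and let $D:=\diag(\widetilde\sigma_1,\dots,\widetilde\sigma_p)$. Since $PB=PBQ=BQ$, the equations $\widetilde{\mathbf U}D=\widetilde A\widetilde{\mathbf V}$ and $\widetilde{\mathbf V}D=\widetilde A^\T\widetilde{\mathbf U}$ give
\[ P\widetilde{\mathbf U}D=(PB)Q\widetilde{\mathbf V}+P\Delta\widetilde{\mathbf V},\qquad
Q\widetilde{\mathbf V}D=(PB)^\T P\widetilde{\mathbf U}+Q\Delta^\T\widetilde{\mathbf U}. \]
Hence $\widetilde\sigma_px\le\|PB\|x+\|\Delta\|$. By Weyl's inequality, $s_p(B)x\le\widetilde\sigma_px+\|\Delta\|$.
\end{proof}

\subsection{Decoupling the noise}
The next lemma, proved in Section \ref{sec:decouple}, concerns the noise alone.

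\begin{lemma}[Decoupling]\label{lem:decouple}
Let $1\le r\le N\le n$. There are a deterministic matrix $T$ with $T_{11}=0$, random orthogonal matrices $O_1=I_r\oplus O_1'$ and $O_2=I_r\oplus O_2'$, and random matrices $R$ and $\Delta$ such that
\[ O_1EO_2=M+\Delta,\qquad M:=(T\otimes I_r)\oplus R, \]
and, for every $t\ge0$,
\[ \Prob\big(\|\Delta\|>6\sqrt r+3t\big)\le8Ne^{-t^2/2}. \]
\end{lemma}

\subsection{Singular value locations}
For $x\ge0$, define
\[ f(x):=\|T+xe_1e_1^\T\|. \]
The number $f(\sigma_j)$ predicts $\widetilde\sigma_j$ (see Remark \ref{rem:values}). We never need to compute $f$, only to know that it keeps large arguments apart.

\begin{lemma}\label{lem:gap}
If $0\le y<x$, then $f(x)-f(y)\ge(x-y)\left(1-\|T\|/x\right)$.
\end{lemma}

\begin{proof}
The function $f$ is convex, $f(0)=\|T\|$, and $f(x)\ge T_{11}+x=x$. Therefore
\[ \frac{f(x)-f(y)}{x-y}\ge\frac{f(x)-f(0)}{x}\ge1-\frac{\|T\|}{x}.\qedhere \]
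\end{proof}

\subsection{Additional tools}
We quote one probabilistic estimate; see \cite[Theorem II.13]{DS} or \cite[(2.3)]{RV}.

\begin{lemma}[Extreme singular values]\label{lem:DS}
Let $G$ be a standard Gaussian matrix of size $a\times b$ or $b\times a$, where $a\ge b$, and let $t\ge0$. With probability at least $1-2e^{-t^2/2}$, all $b$ singular values of $G$ lie within $\sqrt b+t$ of $\sqrt a$.
\end{lemma}

\subsection{Overview of the proof}
Theorem \ref{thm:wedin} treats $\widetilde A$ as a perturbation of $A$ of size $\|E\|$. Lemma \ref{lem:decouple} lets us treat it as a perturbation of $A+M$ of size $\eps$. Although $M$ is about as large as $E$, it never connects two different signal directions, and it acts on all of them in the same way. It therefore moves each $\sigma_j$ to $f(\sigma_j)$ for a single function $f$, and Lemma \ref{lem:gap} shows that half of the gap survives. We apply Lemma \ref{lem:wedin} twice: with $B=A+M$ for the first term of \eqref{eq:main}, and with $B=A$ for the second.

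\section{Proof of Theorem \ref{thm:subspace}}\label{sec:proof}

By transposition and rotational invariance, we may assume that $N\le n$, $u_j=e_j$, and $v_j=e_j$, so that $A=\diag(\sigma_1,\dots,\sigma_r)\oplus0$. Apply Lemma \ref{lem:decouple} with $t=\sqrt{2(K+1)\log(N+n)}$. Then $\|\Delta\|\le\eps$ outside an event of probability at most
\[ 8N(N+n)^{-K-1}\le4(N+n)^{-K}. \]
The rest of the proof is deterministic.

Since $O_1$ and $O_2$ fix the first $r$ coordinates, $O_1\widetilde AO_2=A+O_1EO_2$. Replacing $E$ by $O_1EO_2$ therefore changes neither $\|E\|$ nor any of the angles in the theorem. So we may assume that
\[ \widetilde A=B+\Delta,\qquad B:=A+M,\qquad\|\Delta\|\le\eps. \]
Group the rows and columns of $T\otimes I_r$ by their residues modulo $r$. Up to this permutation,
\begin{equation}\label{eq:sum}
B=(T+\sigma_1e_1e_1^\T)\oplus\dots\oplus(T+\sigma_re_1e_1^\T)\oplus R,
\end{equation}
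where the $j$th summand contains row $j$ and column $j$ of $B$.

Fix $p$ with $\delta_p>0$. We may assume that the right-hand side of \eqref{eq:main} is less than $1$. As $\delta_p\le\sigma_p$, this gives
\begin{equation}\label{eq:T}
\|T\|\le\|M\|\le\|E\|+\eps\le\sigma_p/2.
\end{equation}
By \eqref{eq:angle}, $\sin\angle(U_p,\widetilde U_p)$ is the norm of the matrix formed by rows $p+1,\dots,N$ of $\widetilde{\mathbf U}$. We bound these rows in two groups.

\medskip
\noindent\emph{Step 1. Rows $p+1,\dots,r$.} There are no such rows if $p=r$, so let $p<r$. Let $P$ and $Q$ be the coordinate projections onto the rows and the columns of the summands $p+1,\dots,r$ in \eqref{eq:sum}. Then
\[ PB=BQ,\qquad\|PB\|=\max_{p<j\le r}f(\sigma_j),\qquad s_p(B)\ge\min_{i\le p}f(\sigma_i). \]
By Lemma \ref{lem:gap} and \eqref{eq:T}, we have $f(\sigma_i)-f(\sigma_j)\ge\delta_p/2$ whenever $i\le p<j\le r$. Lemma \ref{lem:wedin} now gives
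\[ \max\{\|P\widetilde{\mathbf U}\|,\|Q\widetilde{\mathbf V}\|\}\le\frac{4\eps}{\delta_p}. \]
Both $P$ and $Q$ retain the coordinates $p+1,\dots,r$, so this bounds the rows in question.

\medskip
\noindent\emph{Step 2. Rows beyond $r$.} Let $P_0$ and $Q_0$ be the projections onto the coordinates beyond $r$ in $\mathbb R^N$ and $\mathbb R^n$. Then $P_0A=AQ_0=0$. Lemma \ref{lem:wedin}, applied to $\widetilde A=A+E$, gives
\[ \max\{\|P_0\widetilde{\mathbf U}\|,\|Q_0\widetilde{\mathbf V}\|\}\le2\frac{\|E\|}{\sigma_p}. \]

\medskip
Adding the two estimates proves \eqref{eq:main} for both the left and the right subspaces. Finally, $P_{U_{k,s}}=P_{U_s}-P_{U_{k-1}}$, and likewise for $\widetilde U$, $V$, and $\widetilde V$. So \eqref{eq:main2} follows from \eqref{eq:angle}, the triangle inequality, and \eqref{eq:main} with $p=k-1$ and $p=s$. \qed

\begin{remark}\label{rem:values}
On the same event, $|\widetilde\sigma_j-f(\sigma_j)|\le\eps$ whenever $\sigma_j\ge\|E\|+\eps$. Indeed, Lemma \ref{lem:gap} gives $f(\sigma_i)\ge f(\sigma_j)\ge f(\sigma_l)$ for $i\le j\le l\le r$. By interlacing for rank-one perturbations, all other singular values of \eqref{eq:sum} are at most $\|M\|\le\sigma_j\le f(\sigma_j)$. Thus $s_j(B)=f(\sigma_j)$, and Weyl's inequality applies. This is a counterpart of \cite[Theorem 12]{OVW} with a deterministic location.
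\end{remark}

\section{Proof of Lemma \ref{lem:decouple}}\label{sec:decouple}

We rotate $E$ into block tridiagonal form and then replace each block by a multiple of the identity.

\medskip
\noindent\emph{Step 1. The rotations.} Let $m:=\lfloor N/r\rfloor$ and $Z_0:=E$. For $k=1,\dots,m$, suppose that $Z_{k-1}$ is standard Gaussian of size $(N-(k-1)r)\times(n-(k-1)r)$, and write
\[ Z_{k-1}=\begin{pmatrix}W_k&X_k\\Y_k&Z_k'\end{pmatrix},\qquad W_k\in\mathbb R^{r\times r}. \]
If $n-kr\ge r$, the polar decomposition gives an orthogonal matrix $F_k$, depending only on $X_k$, such that
\[ X_kF_k=\begin{pmatrix}\widehat X_k&0\end{pmatrix},\qquad\widehat X_k:=(X_kX_k^\T)^{1/2}, \]
and we set $a_k:=\sqrt{n-kr}$. If $n-kr<r$, which can happen only for $k=m$, we set $F_k:=I$, $\widehat X_k:=X_k$, and $a_k:=0$. Apply the same rule to $Y_k^\T$, with $N$ in place of $n$. This gives a number $b_k$ and an orthogonal matrix $G_k$, depending only on $Y_k$, with
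\[ G_kY_k=\begin{pmatrix}\widehat Y_k\\0\end{pmatrix}. \]
Since $Z_k'$ is independent of $(X_k,Y_k)$, the matrix $Z_k:=G_kZ_k'F_k$ is again standard Gaussian, and the construction continues.

At stage $k$, multiply the whole matrix by $I_{kr}\oplus G_k$ on the left and by $I_{kr}\oplus F_k$ on the right. This does not disturb the earlier stages, because the first $(k-1)r$ rows already vanish beyond column $kr$, and the first $(k-1)r$ columns vanish beyond row $kr$. After $m$ stages we have matrices $O_1,O_2$ of the required form, with
\begin{equation}\label{eq:band}
O_1EO_2=\begin{pmatrix}
W_1&\widehat X_1\\
\widehat Y_1&W_2&\widehat X_2\\
&\ddots&\ddots&\ddots\\
&&\widehat Y_{m-1}&W_m&\widehat X_m\\
&&&\widehat Y_m&W_{m+1}&R_0
\end{pmatrix}.
\end{equation}
Here $Z_m=(W_{m+1}\ \ R_0)$ has $N-mr<r$ rows, and $W_{m+1}$ has as many columns as $\widehat X_m$, hence at most $r$.

\medskip
\noindent\emph{Step 2. The matrix $M$.} In \eqref{eq:band}, replace each $W_k$ by $0$, each $\widehat X_k$ by $a_kI_r$, and each $\widehat Y_k$ by $b_kI_r$. When the coefficient vanishes, this means a zero block of the appropriate shape. Call the result $M$. Since $b_m=0$, we have $M=(T\otimes I_r)\oplus R$, where the only nonzero entries of $T$ are
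\[ T_{k,k+1}=a_k,\qquad T_{k+1,k}=b_k. \]
If $a_m>0$, then $T$ is $m\times(m+1)$ and $R=R_0$. If $a_m=0$, then $R_0$ has no columns, $T$ is $m\times m$, and $R=0$.

\medskip
\noindent\emph{Step 3. The error.} The matrix $\Delta:=O_1EO_2-M$ is block tridiagonal, with at most $3m+1\le4N$ nonzero blocks. These are of two kinds.

A block $\widehat X_k-a_kI_r$ with $a_k>0$ is symmetric, with eigenvalues $s_i(X_k)-\sqrt{n-kr}$ for $1\le i\le r$. The blocks $\widehat Y_k-b_kI_r$ with $b_k>0$ have the same description, with $Y_k$ and $N$ in place of $X_k$ and $n$. Every other block is standard Gaussian with at most $r$ rows and at most $r$ columns.

In either case, Lemma \ref{lem:DS} shows that the block has norm at most $2\sqrt r+t$, except with probability $2e^{-t^2/2}$. The norm of each of the three block diagonals of $\Delta$ is the largest norm of its blocks. By the union bound, $\|\Delta\|\le3(2\sqrt r+t)$ with probability at least $1-8Ne^{-t^2/2}$. \qed

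\appendix
\section{Proof of Theorem \ref{thm:nolog}}\label{app}

The logarithm in \eqref{eq:eps} comes from the union bound over all blocks of \eqref{eq:band}. It can be avoided because the leading singular vectors decay geometrically from block to block.

Make the same changes of basis as in Section \ref{sec:proof}, so that $E=M+\Delta$ has the form \eqref{eq:band}. In Step 3 above, use $t+k$ in place of $t$ for the blocks with index $k$. Outside an event of probability at most $6\sum_{k\ge1}e^{-(t+k)^2/2}\le5e^{-t^2/2}$, the $k$th block row and the $k$th block column of $\Delta$ have norm at most $3(2\sqrt r+t+k)$ for all $k\le m+1$. The remaining columns of $\Delta$ vanish.

Let $H$ be either $E$ or $M$. Since $\|T\|\le\sqrt N+\sqrt n$ and $\|R\|\le\|E\|$, the hypothesis gives $\|H\|\le\sigma_p/3$. Hence $s_p(A+H)\ge2\sigma_p/3$. Let $\mathbf U$ and $\mathbf V$ contain the $p$ leading left and right singular vectors of $A+H$. Let $\Pi_k$ be the projection that deletes the first $kr$ coordinates, and put $x_k:=\max\{\|\Pi_k\mathbf U\|,\|\Pi_k\mathbf V\|\}$. For $1\le k\le m$, the shape of \eqref{eq:band} gives
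\[ \Pi_k(A+H)=\Pi_kH\Pi_{k-1},\qquad\Pi_k(A+H)^\T=\Pi_kH^\T\Pi_{k-1}. \]
Applying these identities to $\mathbf V$ and $\mathbf U$ yields $s_p(A+H)x_k\le\|H\|x_{k-1}$, so $x_k\le2^{-k}$. Summing over block columns and block rows, we obtain
\begin{equation}\label{eq:local}
\max\{\|\Delta\mathbf V\|,\|\Delta^\T\mathbf U\|\}\le\sum_{k\ge1}3(2\sqrt r+t+k)2^{1-k}=\eps'.
\end{equation}

For $B=A+M$, the proof of Lemma \ref{lem:wedin} uses $\|\Delta\|$ only as an upper bound for $\|\Delta\widetilde{\mathbf V}\|$, $\|\Delta^\T\widetilde{\mathbf U}\|$, and $s_p(B)-\widetilde\sigma_p$. The first two are at most $\eps'$ by \eqref{eq:local} with $H=E$. So is the third, because \eqref{eq:local} with $H=M$ gives
\[ \widetilde\sigma_p\ge s_p(\widetilde A\mathbf V)\ge s_p(B\mathbf V)-\|\Delta\mathbf V\|\ge s_p(B)-\eps'. \]
Since $\|T\|\le\sigma_p/2$, Steps 1 and 2 of Section \ref{sec:proof} now apply with $\eps'$ in place of $\eps$. \qed

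\end{document}
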